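\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Distributed Constrained Optimization with Time-Varying Unbounded Delays: Smooth Dynamics, Optimal Rate, and Convergence without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity-based dynamics are known to solve distributed convex programs asymptotically when the communication delays are constant and Slater's condition holds. This work relaxes both hypotheses and determines the rate. First, we design a smooth algorithm whose links stay passive, at the level of velocities, under arbitrary delay variation, sampling and packet loss. If Lagrange multipliers exist, the objective, feasibility and consensus errors of the current state are $O((1+T(t))/t)$, where $T(t)$ is the largest delay met up to time $t$. No parameter depends on the delays, and the order is optimal among span algorithms. Then, we drop the multipliers. With one additional vanishing gain, the agents converge to the minimum-norm solution of every solvable convex program with analytic or differentiable semialgebraic data, under delays of order $t^\nu$, $\nu<1$. For $C^\infty$ data, no algorithm that depends continuously on the data can always converge to a solution. Finally, the results are applied to a matching problem and to a problem with a duality gap.
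\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed convex optimization, agents that talk only to their neighbors have to agree on a minimizer of a sum of private costs under private constraints. Continuous-time algorithms for this task can be designed as feedback systems \cite{wang}. Passivity is a natural design principle when the links are slow, because the scattering transformation turns any constant delay into a passive element \cite{anderson}.

This principle was applied to strictly convex problems in \cite{hatanaka,miyano}. The closest work to ours is that of Li, Yamashita, Hatanaka and Chesi \cite{li}. Their main theorem \cite[Theorem 2]{li} states that a projection-free algorithm converges to a solution if the data are convex and twice differentiable, a solution exists, Slater's condition holds, the graph is undirected and connected, and the unknown heterogeneous delays are constant. It gives no rate. Its proof needs constant delays, since a growing delay creates energy in the channel, and it needs multipliers, since the storage functions are centered at an equilibrium. The usual remedy for a varying delay is to attenuate the wave \cite{lozano}, which would displace the equilibrium from the optimizer.

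Time-varying delays have been treated by other means. The work \cite{yang} uses one known delay for all channels. Exact convergence is obtained in \cite{wu17} under random activation with delay-dependent parameters, and in \cite{latafat} under strong convexity and bounded delays. The parameters in \cite{wu23} are free of the delays, but the limit is in general only an approximate solution. The algorithm of \cite{shahriari} allows local constraints and directed graphs. When multipliers exist and a measure of the delays is small, its time averages have objective error $O(1/\sqrt{k})$ after $k$ iterations.

Rates for the current state, and problems without multipliers, are better understood when there are no delays. A leakage of size $1/t$, the continuous form of Halpern's iteration \cite{halpern}, gives an $O(1/t)$ residual for monotone flows that have an equilibrium \cite{ryu19,suh}. ADMM and augmented Lagrangian methods are studied without dual solutions in \cite{ryuliu,andrews}. Combining a penalty with a slower Tikhonov term is a classical way to treat degenerate programs \cite{vasilev}.

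In this work, we keep the problem and the passivity viewpoint of \cite{li}, change the dynamics, and strengthen \cite[Theorem 2]{li} in three respects.
\begin{enumerate}
\item The delays may be time-varying, discontinuous and unbounded, and messages may be sampled or lost. The peak delay $T(t)$ only has to be $o(t)$.
\item If multipliers exist, all errors of the current state are $O((1+T(t))/t)$. For bounded delays this is $O(1/t)$, and the state converges to a KKT point (Theorem~\ref{th:rate}). The order is optimal (Theorem~\ref{th:lower}).
\item Slater's condition, the existence of multipliers and strong duality can all be dropped (Theorem~\ref{th:nocq}), up to an obstruction shared by all algorithms that are continuous in the data (Theorem~\ref{th:impossible}).
\end{enumerate}
To our knowledge, no earlier method attains this rate for general convex constrained problems under unknown time-varying delays. The main new ingredient is a receiving filter that makes an arbitrary channel passive with respect to the \emph{derivative} of the scattering variable, which is the property that the $1/t$ leakage needs. The price is that the agents share a starting time and, if the delays vary, attach a time stamp to their messages.

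\section{Preliminaries}
Notations: $\|\cdot\|$ is the Euclidean norm, $\col(\cdot)$ stacks vectors, and $\otimes$ is the Kronecker product. Inequalities, powers and the positive part $[\cdot]_+$ act on vectors entrywise. For a vector function $g$, the columns of $\nabla g$ are the gradients of its entries. Time starts at $t=1$, and derivatives of locally Lipschitz signals are understood almost everywhere.

We use two facts of convex analysis \cite{rockafellar}. A differentiable convex function on $\R^n$ has a continuous gradient. If $\mathcal{L}(x,w)$ is differentiable, convex in $x$ and concave in $w$ on a product of closed convex sets, then $(\nabla_x\mathcal{L},-\nabla_w\mathcal{L})$ is monotone there, and the saddle points form a closed convex set.

We also use the {\L}ojasiewicz inequality \cite[Theorem 6.4]{bierstone}. If $\varphi,\psi\geq0$ are continuous subanalytic functions on a closed ball and $\varphi$ vanishes wherever $\psi$ does, then $\varphi\leq c\psi^\gamma$ on the ball for some $c>0$ and $\gamma\in(0,1]$. Continuous subanalytic functions on Euclidean spaces include the real analytic and the continuous semialgebraic ones, and are closed under sums and compositions.

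The network is a graph $\mathcal{G}$ on $\mathcal{N}=\{1,\ldots,N\}$, with neighbor sets $\mathcal{N}_i$ and edge weights $a_{ij}=a_{ji}>0$. A sum over $\{i,j\}$ counts each edge once, and a sum over $(i,j)$ counts it in both directions.

Lastly, a system is \textit{passive} for a given supply rate if the integral of the supply is bounded below in terms of the initial state. Our supply rates involve the derivatives of the port signals, as in Krasovskii passivity \cite{kosaraju}.

\section{Passivity-Based Algorithm with Vanishing Leakage}
The agents have to solve
\begin{equation}\label{eq:problem}
\min_{z\in\R^n}\sum_{i\in\mathcal{N}}f_i(z),~\text{s.t.}~g_i(z)\leq0,~h_i(z)=0,~i\in\mathcal{N},
\end{equation}
where $f_i$, $g_i$, $h_i$ are private to agent $i$. The constraints may be vector-valued or absent. Let $m_i$ be the number of entries of $g_i$, and $m=\sum_i m_i$.

\begin{assumption}\label{as:problem}
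The functions $f_i$ and the entries of $g_i$ are convex and differentiable, the $h_i$ are affine, and \eqref{eq:problem} has a feasible point.
\end{assumption}
\begin{assumption}\label{as:graph}
$\mathcal{G}$ is a connected undirected graph.
\end{assumption}

Both assumptions are in force throughout. Let $\mathcal{S}$ be the solution set, possibly empty, and $F^*$ the optimal value. For local estimates $x=\col(x_1,\ldots,x_N)$, put $F(x)=\sum_if_i(x_i)$ and define the violation $e(x)\geq0$ by
\begin{align}
e(x)^2={}&\sum_i\big(\|[g_i(x_i)]_+\|^2+\|h_i(x_i)\|^2\big)\nonumber\\
&+\sum_{\{i,j\}}a_{ij}\|x_i-x_j\|^2.\label{eq:e}
\end{align}
The function $e^2$ is convex. It vanishes exactly at the points $\mathbf{1}_N\otimes z$ with $z$ feasible.

Let $\mathcal{L}_i(x_i,\lambda_i,\mu_i)=f_i(x_i)+\lambda_i^Tg_i(x_i)+\mu_i^Th_i(x_i)$. We call $(z^*,\lambda^*,\mu^*,p^*)$ a \textit{KKT point} if $z^*$ is feasible and
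\begin{equation}\label{eq:kkt}
\begin{gathered}
\lambda_i^*\geq0,\quad \lambda_i^{*T}g_i(z^*)=0,\quad p_{ij}^*=-p_{ji}^*,\\
\nabla_x\mathcal{L}_i(z^*,\lambda_i^*,\mu_i^*)=\textstyle\sum_{j\in\mathcal{N}_i}p_{ij}^*.
\end{gathered}
\end{equation}
On a connected graph, flows $p_{ij}^*$ exist if and only if the gradients in \eqref{eq:kkt} sum to zero, so this is the usual KKT condition. A KKT point exists if $\mathcal{S}\neq\emptyset$ and either Slater's condition holds or all constraints are affine \cite[Section 28]{rockafellar}. By convexity, it satisfies, for all $x$,
\begin{equation}\label{eq:saddle}
\sum_i\mathcal{L}_i(x_i,\lambda_i^*,\mu_i^*)\geq F^*+\sum_{(i,j)}p_{ij}^{*T}(x_i-z^*).
\end{equation}

\subsection{Smoothed Multipliers With Leakage}
Agent $i$ has the state $u_i=\col(x_i,y_i,\mu_i)$, with $u_i(1)$ arbitrary, and an input $p_i$ supplied by the network. It runs
\begin{subequations}\label{eq:agent}
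\begin{align}
\dot x_i&=-\nabla_x\mathcal{L}_i(x_i,\lambda_i,\mu_i)+p_i-\delta(t)x_i-x_i/t,\\
\dot y_i&=\lambda_i-y_i-y_i/t,\\
\dot\mu_i&=h_i(x_i)-\mu_i/t,\\
\lambda_i&=\tfrac12\Big(y_i+g_i(x_i)+\sqrt{(y_i+g_i(x_i))^2+4/t^2}\Big).\label{eq:lambda}
\end{align}
\end{subequations}
Formula \eqref{eq:lambda} is the smoothing of \cite{chen} applied to the augmented Lagrangian multiplier $[y_i+g_i]_+$. There is no projection, and the vector field is as smooth as the gradients of the data. From \eqref{eq:lambda},
\begin{equation}\label{eq:q}
\lambda_i>0,\qquad q_i:=\lambda_i-y_i=g_i(x_i)+t^{-2}\lambda_i^{-1}.
\end{equation}

The common gain $\delta$ is a $C^2$ function that is nonincreasing, tends to zero, and is such that $t\delta(t)$ is concave. A nonnegative concave function on $[1,\infty)$ is nondecreasing, so
\begin{equation}\label{eq:delta}
0\leq\delta+t\dot\delta\leq\delta,\qquad \tfrac{d}{dt}(t^2\dot\delta)=t\,\tfrac{d^2}{dt^2}(t\delta)\leq0.
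\end{equation}
We call $\delta$ \textit{slow} if, in addition, $\delta>0$ and $t\dot\delta/\delta\to0$. The two main choices are $\delta\equiv0$ and the slow gain $1/(2+\ln t)$.

\subsection{Passivity Analysis}
Define $\Psi_i(t,u_i)=\col(-\nabla_x\mathcal{L}_i(x_i,\lambda_i,\mu_i),q_i,h_i(x_i))$ and the residual
\begin{equation}\label{eq:R}
R_i:=\dot u_i+u_i/t=\Psi_i(t,u_i)+\col(p_i-\delta x_i,0,0).
\end{equation}
We begin with two static inequalities. Neither refers to an equilibrium.

\begin{lemma}\label{lem:static}
For all $t,t'\geq1$ and all $u_i,u_i'$,
\begin{equation}\label{eq:mono}
(\Psi_i(t,u_i)-\Psi_i(t',u_i'))^T(u_i-u_i')\leq m_i\Big(\frac1t-\frac1{t'}\Big)^2.
\end{equation}
If $\hat u_i=\col(z,\hat\lambda_i,\hat\mu_i)$ with $z$ feasible and $\hat\lambda_i\geq0$, then
\begin{equation}\label{eq:gap}
\Psi_i(t,u_i)^T(u_i-\hat u_i)\leq f_i(z)-\mathcal{L}_i(x_i,\hat\lambda_i,\hat\mu_i)+\frac{m_i}{t^2}.
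\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ denote unprimed minus primed quantities. For scalars $\lambda,\lambda'>0$, the arithmetic-geometric mean inequality gives
\[
(\lambda-\lambda')\Big(\frac1{t^2\lambda}-\frac1{t'^2\lambda'}\Big)\leq\Big(\frac1t-\frac1{t'}\Big)^2.
\]
Since $y_i=\lambda_i-q_i$, it follows from \eqref{eq:q} that
\[
\Delta q_i^T\Delta y_i\leq\Delta q_i^T\Delta\lambda_i\leq\Delta g_i^T\Delta\lambda_i+m_i(1/t-1/t')^2.
\]
Now \eqref{eq:mono} follows from the monotonicity of $(\nabla_x\mathcal{L}_i,-g_i,-h_i)$ on $\{\lambda_i\geq0\}$. Next, convexity, feasibility of $z$ and \eqref{eq:q} give
\begin{align*}
-\nabla_x\mathcal{L}_i^T(x_i-z)&\leq f_i(z)-\mathcal{L}_i(x_i,\lambda_i,\mu_i),\\
q_i^T(y_i-\hat\lambda_i)&\leq g_i(x_i)^T(\lambda_i-\hat\lambda_i)+m_i/t^2.
\end{align*}
Summing these and adding $h_i(x_i)^T(\mu_i-\hat\mu_i)$ to both sides yields \eqref{eq:gap}.
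\end{proof}

The next lemma is a dissipation inequality with supply $t^2\dot x_i^T\dot p_i$. Its left side is the Lyapunov function of anchored flows \cite{ryu19,suh}.

\begin{lemma}\label{lem:agent}
If $p_i$ is locally Lipschitz, the solutions of \eqref{eq:agent} satisfy
\begin{align}
t^2\|R_i\|^2-2tR_i^Tu_i\leq{}&\|\dot u_i(1)\|^2+2m_i(1-1/t)\nonumber\\
&-t^2\dot\delta\|x_i\|^2+2\int_1^t\sigma^2\dot x_i^T\dot p_i\,d\sigma.\label{eq:agentpass}
\end{align}
\end{lemma}
\begin{proof}
For $\eta>0$, write $\Delta v(t)=v(t+\eta)-v(t)$. From $\dot u_i=R_i-u_i/t$ we get
\[
\tfrac{d}{dt}\big[t(t+\eta)\|\Delta u_i\|^2\big]=\eta\,\Delta(\|u_i\|^2)+2t(t+\eta)\Delta u_i^T\Delta R_i.
\]
Bound the last term by \eqref{eq:R} and \eqref{eq:mono}, integrate over $[1,t]$, divide by $\eta^2$ and let $\eta\to0$. Since $u_i$ is $C^1$ and $p_i$ is locally Lipschitz, dominated convergence gives
\begin{align*}
t^2\|\dot u_i\|^2-\|u_i\|^2\leq{}&\|\dot u_i(1)\|^2+2m_i(1-1/t)\\
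&+2\int_1^t\sigma^2\dot x_i^T(\dot p_i-\delta\dot x_i-\dot\delta x_i)\,d\sigma.
\end{align*}
The left side equals that of \eqref{eq:agentpass}. The term with $\delta\dot x_i$ is nonpositive. Integration by parts, $\dot\delta(1)\leq0$ and \eqref{eq:delta} show that $-\int_1^t\sigma^2\dot\delta\,\frac{d}{d\sigma}\|x_i\|^2d\sigma\leq-t^2\dot\delta(t)\|x_i(t)\|^2$.
\end{proof}

\section{Constrained Distributed Optimization with Time-Varying Communication Delays}
Let $\tau_{ij}(t)\in[1,t]$ be the sending time of the newest message from $i$ that $j$ holds at time $t$, with $\tau_{ij}(t)=0$ before the first arrival. The function $\tau_{ij}$ is nondecreasing by definition, and no regularity is required of it. This covers varying delays, sampling, reordering, packet loss and link outages. The peak delays are
\begin{equation}\label{eq:T}
T_{ij}(t)=\sup_{1\leq\sigma\leq t}\big(\sigma-\max\{1,\tau_{ij}(\sigma)\}\big),
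\end{equation}
and we put
\[
T(t)=\max_{(i,j)}T_{ij}(t),\qquad \varepsilon(t)=\frac{1+T(t)}{t}.
\]

\subsection{Scattering Transformation With a Receiving Filter}
Fix a $C^\infty$ function $\kappa:\R\to(0,2]$ such that $v\kappa(v)\leq1$ for all $v$, with equality for $v\geq1$. For instance, blend the functions $1$ and $1/v$ on $[1/2,1]$. For each neighbor $j$, agent $i$ keeps $r_{ij}\in\R^n$ and $\theta_{ij}\in\R$, both zero at $t=1$. It uses the input $p_i=\sum_{j\in\mathcal{N}_i}p_{ij}$ and sends the pair $(t,s_{ij}(t))$ to $j$, where
\begin{equation}\label{eq:wave}
p_{ij}=a_{ij}(r_{ij}/t-x_i),\qquad s_{ij}=2tx_i-r_{ij}.
\end{equation}
The received wave and its stamp pass through the same filter,
\begin{subequations}\label{eq:filter}
\begin{align}
\dot\theta_{ij}&=\kappa(\tau_{ji}-\theta_{ij})\,(\tau_{ji}-\theta_{ij}),\label{eq:theta}\\
\dot r_{ij}&=\kappa(\tau_{ji}-\theta_{ij})\,(s_{ji}(\tau_{ji})-r_{ij}),\label{eq:r}
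\end{align}
\end{subequations}
with $s_{ji}(0):=0$. Only the newest message is stored, and no agent waits for another. We refer to \eqref{eq:agent}, \eqref{eq:wave}, \eqref{eq:filter} as \textit{the algorithm}.

\begin{remark}\label{rem:constant}
In the setting of \cite{li}, transmission is continuous and each delay is constant. Then $\tau_{ji}-\theta_{ij}\equiv1$ from the first arrival on, so the gain in \eqref{eq:r} is $1$. In that case neither $\theta_{ij}$ nor the stamps are needed.
\end{remark}

For the link from $i$ to $j$, define the lag, the mismatch and the stored energy by
\begin{gather*}
L_{ij}=t-\theta_{ji},\qquad d_{ij}=s_{ij}-r_{ji},\\
H_{ij}=\|s_{ij}(1)\|^2+\int_1^t\big(\|\dot s_{ij}\|^2-\|\dot r_{ji}\|^2\big)d\sigma.
\end{gather*}

\begin{lemma}\label{lem:exist}
The algorithm has a unique locally Lipschitz solution on $[1,\infty)$. It satisfies $\theta_{ji}\leq\tau_{ij}$, $0\leq\dot\theta_{ji}\leq1$ and $1\leq L_{ij}\leq1+T_{ij}$.
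\end{lemma}
\begin{proof}
Equation \eqref{eq:theta} is a scalar Carath\'eodory equation, smooth in its state and decoupled from the rest. On $[1,t]$ we have $\dot\theta_{ji}\leq0$ wherever $\theta_{ji}\geq\tau_{ij}(t)$, so $\theta_{ji}(t)\leq\tau_{ij}(t)$. Hence $\dot\theta_{ji}\in[0,1]$ and $L_{ij}\geq1$. Before the first arrival, $L_{ij}=t=1+T_{ij}$. After it, $L_{ij}\geq1+T_{ij}$ implies $\tau_{ij}-\theta_{ji}\geq1$ and thus $\dot L_{ij}=0$. As $T_{ij}$ is nondecreasing, $L_{ij}\leq1+T_{ij}$.

The other equations form a retarded system that is measurable in time and continuous in the state history, so local solutions exist \cite[Section 2.6]{hale}. By \eqref{eq:mono} with $t'=t$,
\[
\tfrac{d}{dt}\|u_i\|\leq\|\Psi_i(t,0)\|+\textstyle\sum_ja_{ij}\|r_{ij}\|,
\]
and two solutions satisfy $\frac{d}{dt}\|u_i-u_i'\|\leq\sum_ja_{ij}\|r_{ij}-r_{ij}'\|$. Equation \eqref{eq:r} is linear in the history, with locally bounded coefficients. Gronwall's inequality for the running maxima gives global existence and uniqueness.
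\end{proof}

The following lemma is the key step. Every link is passive at the level of velocities, whatever the delays are.

\begin{lemma}\label{lem:link}
For every link and all $t\geq1$, $\|d_{ij}\|^2\leq L_{ij}H_{ij}$. In particular, $H_{ij}\geq0$.
\end{lemma}
\begin{proof}
Write $s,r,\theta,\tau$ for $s_{ij},r_{ji},\theta_{ji},\tau_{ij}$, drop the indices of $d,L,H$, and let $k(t)=\kappa(\tau(t)-\theta(t))$. Extend $s$ by $s(\sigma)=\sigma s(1)$ on $[0,1]$, and put
\[
A(\sigma)=\int_0^\sigma\|\dot s\|^2,\qquad\Gamma(\sigma)=(\sigma,s(\sigma),A(\sigma)).
\]
Let $\succeq$ be the order defined by the closed convex cone
\[
\mathcal{K}=\{(\alpha,v,\beta):\alpha,\beta\geq0,~\|v\|^2\leq\alpha\beta\}.
\]
By the Cauchy--Schwarz inequality, $\Gamma(\sigma')\succeq\Gamma(\sigma)$ whenever $\sigma'\geq\sigma$.

For the analysis only, define $E$ by $\dot E=k(A(\tau)-E)$ and $E(1)=0$. Then $Y=(\theta,r,E)$ obeys $\dot Y=k(\Gamma(\tau)-Y)$ with $Y(1)=\Gamma(0)$. For $1\leq t'\leq t$,
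\begin{equation}\label{eq:average}
Y(t)=\mathrm{e}^{-\int_{t'}^tk}\,Y(t')+\int_{t'}^tk(\sigma)\,\mathrm{e}^{-\int_\sigma^tk}\,\Gamma(\tau(\sigma))\,d\sigma,
\end{equation}
and the weights in \eqref{eq:average} have total mass one. Taking $t'=1$ and using the monotonicity of $\tau$, we obtain
\begin{equation}\label{eq:order}
\Gamma(t)\succeq\Gamma(\tau(t))\succeq Y(t).
\end{equation}
Thus both $\dot Y$ and $\Gamma(t)-Y(t)=(L,d,A-E)$ lie in $\mathcal{K}$. Since $\dot\theta\leq1$,
\begin{equation}\label{eq:two}
\|\dot r\|^2\leq\dot\theta\dot E\leq\dot E,\qquad\|d\|^2\leq L(A-E).
\end{equation}
With $D:=\dot E-\|\dot r\|^2\geq0$ we have
\begin{equation}\label{eq:H}
H(t)=A(t)-E(t)+\int_1^tD\,d\sigma,
\end{equation}
and the claim follows.
\end{proof}

\begin{remark}
A bare channel $r(t)=s(\tau(t))$ multiplies the energy of $s$ by $1/\dot\tau$ and the energy of $\dot s$ by $\dot\tau$. For velocities, a growing delay is therefore harmless and only catching up is dangerous. The filter prevents catching up, because $\dot\theta\leq1$. It is related to the reconstruction filter of \cite{niemeyer}, which transmits the integral and the energy of a wave in teleoperation. Here $s$ plays the role of the integral, and the stamp replaces the energy.
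\end{remark}

To prove convergence to a single point, we also need to know that a link with bounded delays eventually behaves like a constant delay.

\begin{lemma}\label{lem:bounded}
If $T_{ij}$ and $H_{ij}$ are bounded, then $\dot r_{ji}$ is bounded, $L_{ij}$ has a finite limit $L_{ij}^\infty\geq1$, and $d_{ij}-L_{ij}\dot r_{ji}$ is square integrable on $[1,\infty)$.
\end{lemma}
\begin{proof}
We keep the notation of the last proof. By \eqref{eq:two} and \eqref{eq:H}, $D$ is integrable and $\|\dot r\|^2\leq\dot E\leq2(A-E)\leq2H$. The lag is nondecreasing and bounded, so it converges, and $\dot L\in[0,1]$ is square integrable. Since $0\leq\tau-\theta\leq L$, the gain $k$ has a lower bound $k_0>0$.

Choose $b>0$ with $\tau(t+b)\geq t$ for all $t$. Formula \eqref{eq:average} on $[t,t+b]$ gives $Y(t)$ a weight of at least $\mathrm{e}^{-2b}$. Together with \eqref{eq:order}, this yields
\begin{equation}\label{eq:chain}
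\dot Y(t+b)\succeq k_0\mathrm{e}^{-2b}\big(\Gamma(t)-Y(t)\big)\succeq\tfrac12k_0\mathrm{e}^{-2b}\,\dot Y(t).
\end{equation}
Let $c=\dot r(t+b)$ and $\pi(\alpha,v,\beta)=\beta-2c^Tv+\alpha\|c\|^2$. On $\mathcal{K}$, this linear functional is nonnegative and satisfies $\|v-\alpha c\|^2\leq\alpha\,\pi(\alpha,v,\beta)$. Moreover, $\pi(\dot Y(t+b))\leq D(t+b)$. Applying $\pi$ to \eqref{eq:chain}, we find a constant $C$ such that, at time $t$,
\[
\|d-Lc\|^2+\|\dot r-\dot\theta c\|^2\leq C\,D(t+b).
\]
Hence each term on the right of $d-L\dot r=(d-Lc)-L(\dot r-\dot\theta c)+L\dot Lc$ is square integrable.
\end{proof}

\subsection{Convergence Analysis}
Let $u,R,p$ stack the $u_i,R_i,p_i$, and define
\begin{gather*}
\ell_{ij}(t)=1+\tfrac12\big(T_{ij}(t)+T_{ji}(t)\big),\\
M(t)=N+\sum_{\{i,j\}}a_{ij}\ell_{ij}(t),\qquad C_0=m+\tfrac12\|\dot u(1)\|^2,\\
Q(t)^2=t^2\|R\|^2+\sum_{(i,j)}\frac{a_{ij}}2H_{ij},\qquad Q\geq0.
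\end{gather*}
The constant $C_0$ does not depend on the delays. Let $e_t$ be given by \eqref{eq:e} with $a_{ij}/\ell_{ij}(t)$ in place of $a_{ij}$, so that $e^2\leq(1+T(t))e_t^2$. Interconnecting the agents and the links gives one estimate on which all our upper bounds rest.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:problem} and \ref{as:graph}, for arbitrary delays, every feasible $z$ and every $t\geq1$, the state $x=x(t)$ of the algorithm satisfies $t\,e_t(x)\leq Q$ and
\begin{align}
&F(x)+\frac{Q^2}{4t}+\frac{\delta+t\dot\delta}{2}\|x\|^2\nonumber\\
&\qquad\leq F(\hat x)+\frac\delta2\|\hat x\|^2+\frac{M(t)\|z\|^2+C_0}{t},\label{eq:main}
\end{align}
where $\hat x=\mathbf{1}_N\otimes z$.
\end{theorem}
\begin{proof}
\textbf{Step 1}: By \eqref{eq:wave},
\begin{equation}\label{eq:ports}
tx_i=\tfrac12(r_{ij}+s_{ij}),\qquad tp_{ij}=\tfrac{a_{ij}}2(r_{ij}-s_{ij}).
\end{equation}
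Consequently,
\begin{equation}\label{eq:mismatch}
\begin{aligned}
t(x_i-x_j)&=\tfrac12(d_{ij}-d_{ji}),\\
t(p_{ij}+p_{ji})&=-\tfrac{a_{ij}}2(d_{ij}+d_{ji}).
\end{aligned}
\end{equation}
Lemmas \ref{lem:exist} and \ref{lem:link} and the Cauchy--Schwarz inequality give $t^2\|x_i-x_j\|^2\leq\frac12\ell_{ij}(H_{ij}+H_{ji})$. The vector $R_i$ has the blocks $q_i\geq g_i(x_i)$ and $h_i(x_i)$. Therefore $t\,e_t(x)\leq Q$.

\textbf{Step 2}: Differentiating the two identities in \eqref{eq:ports} and taking their inner product gives
\[
t^2\dot x_i^T\dot p_{ij}+\tfrac{d}{dt}(t\,x_i^Tp_{ij})=\tfrac{a_{ij}}4\big(\|\dot r_{ij}\|^2-\|\dot s_{ij}\|^2\big).
\]
At $t=1$ we have $x_i^Tp_{ij}=-\frac{a_{ij}}4\|s_{ij}(1)\|^2$. We integrate, sum over $(i,j)$ and use $a_{ij}=a_{ji}$ to get
\begin{equation}\label{eq:balance}
\int_1^t\sigma^2\dot x^T\dot p\,d\sigma+t\,x^Tp=-\sum_{(i,j)}\frac{a_{ij}}4H_{ij}.
\end{equation}

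\textbf{Step 3}: Take $\hat u_i=\col(z,0,0)$ in \eqref{eq:gap}. By \eqref{eq:R},
\[
R^T(u-\hat u)\leq F(\hat x)-F(x)+(x-\hat x)^T(p-\delta x)+m/t^2.
\]
Multiply this by $2t$, add \eqref{eq:agentpass} for all $i$, and use \eqref{eq:balance}. The result is
\begin{align}
Q^2\leq{}&2t\big[F(\hat x)-F(x)-\delta x^T(x-\hat x)\big]\nonumber\\
&+2C_0-t^2\dot\delta\|x\|^2+2z^TJ,\label{eq:Q}
\end{align}
where, with $R_i^x$ the first block of $R_i$ and by \eqref{eq:mismatch},
\[
J=t\sum_i(R_i^x-p_i)=\sum_itR_i^x+\sum_{(i,j)}\frac{a_{ij}}2d_{ij}.
\]
By Lemma \ref{lem:link}, $\|J\|^2\leq\big(N+\sum_{(i,j)}\frac{a_{ij}}2L_{ij}\big)Q^2\leq MQ^2$. Hence $2z^TJ\leq Q^2/2+2M\|z\|^2$. Also $2x^T(x-\hat x)\geq\|x\|^2-\|\hat x\|^2$. Substituting both bounds in \eqref{eq:Q} and dividing by $2t$ proves \eqref{eq:main}.
\end{proof}

We first apply this estimate to problems with multipliers. These include all problems and delays allowed in \cite[Theorem 2]{li}.

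\begin{theorem}\label{th:rate}
Under Assumptions \ref{as:problem} and \ref{as:graph}, let $(z^*,\lambda^*,\mu^*,p^*)$ be a KKT point, let $\delta\equiv0$, and put
\begin{align*}
K(t)={}&C_0+N\|z^*\|^2+\|\lambda^*\|^2+\|\mu^*\|^2\\
&+\sum_{\{i,j\}}\ell_{ij}(t)\Big(a_{ij}\|z^*\|^2+\frac{\|p_{ij}^*\|^2}{a_{ij}}\Big).
\end{align*}
\begin{enumerate}
\item For arbitrary delays and all $t\geq1$,
\begin{equation}\label{eq:rate}
|F(x(t))-F^*|\leq\frac{4K(t)}t,\quad e_t(x(t))\leq\frac{4\sqrt{K(t)}}t.
\end{equation}
In particular, $|F(x(t))-F^*|+e(x(t))\leq C\varepsilon(t)$ with $C$ independent of the delays.
\item If the delays are bounded, the variables $x_i,\lambda_i,\mu_i,p_{ij}$ converge to the components of a KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1}: Write $K=B+\rho^2$ with $B=M\|z^*\|^2+C_0$ and $\rho\geq0$. The last sum in \eqref{eq:saddle} equals $\sum_{\{i,j\}}p_{ij}^{*T}(x_i-x_j)$, so the Cauchy--Schwarz inequality gives
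\begin{equation}\label{eq:exact}
F^*-F(x)\leq\rho(t)\,e_t(x)\quad\text{for all }x.
\end{equation}
Theorem \ref{th:main} with $z=z^*$ now yields $Q^2/4\leq B+\rho Q$, whence
\[
Q\leq2\rho+2\sqrt{\rho^2+B}\leq4\sqrt K.
\]
It also yields $-\rho Q/t\leq F(x)-F^*\leq B/t$. This proves \eqref{eq:rate}. The bound by $C\varepsilon$ follows from $K(t)\leq(1+T(t))K(1)$.

\textbf{Step 2}: Let the delays be bounded. Then $Q$ is bounded, and so are $tR$, $H_{ij}$ and $d_{ij}$. Thus Lemma \ref{lem:bounded} applies. Put $w_{ij}=r_{ji}/t$ and $Z=(u,w)$, and use the inner product associated with
\[
\|Z\|_*^2=\|u\|^2+\sum_{(i,j)}\frac{a_{ij}}2L_{ij}^\infty\|w_{ij}\|^2.
\]
The derivative of $tZ$ has the bounded components $tR$ and $\dot r_{ji}$, so $Z$ is bounded.

To a KKT point $(z,\lambda,\mu,p)$, associate the point with $u_i=\col(z,\lambda_i,\mu_i)$ and $w_{ij}=z-p_{ij}/a_{ij}$. Let $\mathcal{Z}$ be the set of these points. It is closed and convex, being an injective linear image of the set of saddle points of $\sum_i\mathcal{L}_i-\sum_{(i,j)}p_{ij}^Tx_i$, taken over $\lambda\geq0$ and antisymmetric $p$.

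Every cluster point of $Z(t)$ lies in $\mathcal{Z}$. Indeed, \eqref{eq:mismatch} gives $x_i-x_j\to0$ and $p_{ij}+p_{ji}\to0$, while $w_{ij}=x_j+p_{ji}/a_{ij}$. From $R\to0$ we get stationarity and feasibility in the limit, and $\lambda_i-y_i\to0$. Finally, $\lambda_i^Tg_i(x_i)=\lambda_i^Tq_i-m_i/t^2\to0$. If $Z^*$ is the point of $\mathcal{Z}$ of least $\|\cdot\|_*$-norm, it follows that
\begin{equation}\label{eq:projection}
\liminf_{t\to\infty}\,\langle Z^*,Z(t)-Z^*\rangle_*\geq0.
\end{equation}

\textbf{Step 3}: From now on, stars refer to the KKT point of $Z^*$. By \eqref{eq:gap}, \eqref{eq:saddle} and \eqref{eq:ports},
\begin{align*}
&R^T(u-u^*)-\frac m{t^2}\leq\sum_{(i,j)}(x_i-z^*)^T(p_{ij}-p_{ij}^*)\\
&\quad=\sum_{(i,j)}\frac{a_{ij}}4\Big(\|w_{ij}-w_{ij}^*\|^2-\Big\|\frac{s_{ij}}t-w_{ij}^*\Big\|^2\Big)\\
&\quad\leq-\sum_{(i,j)}\frac{a_{ij}}{2t}\,d_{ij}^T(w_{ij}-w_{ij}^*),
\end{align*}
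where the last line uses $s_{ij}/t=w_{ij}+d_{ij}/t$. Therefore $\langle\frac{d}{dt}(tZ),Z-Z^*\rangle_*\leq\zeta(t)$, with
\[
\zeta(t)=\frac mt+\sum_{(i,j)}\frac{a_{ij}}2(L_{ij}^\infty\dot r_{ji}-d_{ij})^T(w_{ij}-w_{ij}^*).
\]
By Lemma \ref{lem:bounded}, $\zeta$ is the sum of a square integrable function and a function that tends to zero. Hence $\int_1^t\sigma\zeta\,d\sigma=o(t^2)$. We integrate
\[
\tfrac{d}{dt}\big(t^2\|Z-Z^*\|_*^2\big)\leq2t\zeta-2t\langle Z^*,Z-Z^*\rangle_*
\]
and use \eqref{eq:projection} to conclude that $Z(t)\to Z^*$.
\end{proof}

Next, we drop the multipliers. If $\mathcal{S}\neq\emptyset$, let $z^\circ$ be its point of least norm and $x^\circ=\mathbf{1}_N\otimes z^\circ$. For $\epsilon>0$, define
\[
\omega(\epsilon)=F^*-\min_{\|v-x^\circ\|\leq1}\Big\{F(v)+\frac{e(v)^2}{4\epsilon}\Big\}\geq0.
\]
As $\epsilon\to0$, every cluster point $v$ of the minimizers has $e(v)=0$, and hence $F(v)\geq F^*$. Thus $\omega(\epsilon)\to0$ for every solvable problem.

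\begin{theorem}\label{th:nocq}
Under Assumptions \ref{as:problem} and \ref{as:graph}, let $T(t)=o(t)$.
\begin{enumerate}
\item If $\mathcal{S}=\emptyset$, then $\|x(t)\|\to\infty$. If $\mathcal{S}$ is nonempty and bounded, then $\dist(x_i(t),\mathcal{S})\to0$ for all $i$. Here $\delta\equiv0$ is allowed.
\item If $\mathcal{S}\neq\emptyset$, $\delta$ is slow, and
\begin{equation}\label{eq:slow}
\varepsilon(t)+\omega(\varepsilon(t))=o(\delta(t)),
\end{equation}
then $x_i(t)\to z^\circ$ for all $i$. A slow gain satisfying \eqref{eq:slow} always exists.
\item Let $\mathcal{S}\neq\emptyset$ and $T(t)=O(t^\nu)$ for some $\nu<1$. If a KKT point exists, or if all $f_i$, $g_i$ are subanalytic, then the fixed gain $\delta(t)=1/(2+\ln t)$ gives $x_i(t)\to z^\circ$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1}: Let $z$ be feasible. By Theorem \ref{th:main}, the point $v=x(t)$ satisfies
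\begin{equation}\label{eq:level}
F(v)+\frac{e(v)^2}{4\varepsilon}+\frac{\delta+t\dot\delta}2\|v\|^2\leq F(\hat x)+\frac\delta2\|\hat x\|^2+C_z\varepsilon,
\end{equation}
where $C_z=M(1)\|z\|^2+C_0$. By \eqref{eq:delta}, $v=\hat x$ satisfies it too, and the left side is convex in $v$. Hence \eqref{eq:level} holds on the whole segment from $\hat x$ to $x(t)$. If points $v_k$ of these segments, at times $t_k\to\infty$, converge to $v$, then $e(v)=0$ and $F(v)\leq F(\hat x)$, because $\varepsilon,\delta\to0$.

As $z$ is arbitrary, every cluster point of $x(t)$ lies in $\mathcal{X}=\{\mathbf{1}_N\otimes z:z\in\mathcal{S}\}$. This settles the case $\mathcal{S}=\emptyset$. Let $\mathcal{S}$ be nonempty and bounded, and suppose that $\dist(x(t_k),\mathcal{X})\geq\eta>0$ with $t_k\to\infty$. Choose $v_k$ between $x^\circ$ and $x(t_k)$ with $\dist(v_k,\mathcal{X})=\eta$. This sequence is bounded and its cluster points lie in $\mathcal{X}$, which is absurd.

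\textbf{Step 2}: Assume \eqref{eq:slow}, and suppose that $\|x(t_k)-x^\circ\|\geq\eta$ with $\eta\in(0,1]$ and $t_k\to\infty$. Choose $v_k$ on the same segments with $\|v_k-x^\circ\|=\eta$. By Step 1, a subsequence converges to some $v\in\mathcal{X}$. Inequality \eqref{eq:level} with $z=z^\circ$ and the definition of $\omega$ give, at time $t_k$,
\[
\Big(1+\frac{t\dot\delta}\delta\Big)\|v_k\|^2\leq\|x^\circ\|^2+\frac{2(\omega(\varepsilon)+C_{z^\circ}\varepsilon)}\delta.
\]
Thus $\|v\|\leq\|x^\circ\|$, so $v=x^\circ$. This contradicts $\|v-x^\circ\|=\eta$.

To construct a gain, choose $t_k\uparrow\infty$ such that $\varepsilon+\omega(\varepsilon)\leq4^{-k}$ on $[t_k,\infty)$. Choose $1>\nu_1>\nu_2>\cdots\to0$ with $t_{k+1}^{-\nu_k}\geq1/2$, and let $\delta(t)=\sum_{k\geq1}2^{-k}t^{-\nu_k}$. This function is smooth and decreases to zero, and $t\delta$ is concave. Any finite part of the series is $o(\delta)$, so $t\dot\delta/\delta\to0$. Since $\delta\geq2^{-k-1}$ on $[t_k,t_{k+1}]$, condition \eqref{eq:slow} holds.

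\textbf{Step 3}: In case 3), we have $[F^*-F]_+\leq c\,e^\gamma$ on the unit ball around $x^\circ$, for some $c>0$ and $\gamma\in(0,1]$. This follows from \eqref{eq:exact} at $t=1$ or from the {\L}ojasiewicz inequality, respectively. Hence
\[
\omega(\epsilon)\leq\sup_{\xi\geq0}\Big(c\,\xi^\gamma-\frac{\xi^2}{4\epsilon}\Big)=O\big(\epsilon^{\gamma/(2-\gamma)}\big).
\]
The left side of \eqref{eq:slow} is then bounded by a negative power of $t$, up to a constant, and 2) applies.
\end{proof}

\section{Lower Bounds}
We first show that the order in Theorem \ref{th:rate} cannot be improved. Consider problems with $f_i=0$ and only equality constraints. In a \textit{span algorithm}, the estimate of agent $i$ and the vectors it sends at time $t$ lie in every subspace of $\R^n$ that contains the vectors it has received and is invariant under $z\mapsto\nabla h_i\,h_i(z)$. This permits unlimited local gradient steps, exact projections onto $\{h_i=0\}$, and knowledge of the delays. Our algorithm with $u(1)=0$ is a span algorithm, since $x_i$, $\nabla h_i\,\mu_i$ and $r_{ij}$ remain in any such subspace. The proof adapts the chain construction of \cite{arjevani}.

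\begin{theorem}\label{th:lower}
Let $N=2$, $a_{12}=1$, $\bar T\geq1$ and $0\leq\nu<1$. In both directions, let $\tau(t)=t-\bar Tt^\nu$ if this number is at least $1$, and $\tau(t)=0$ otherwise. For every $t_1$ with $t_1^{1-\nu}\geq\bar T$, there is a problem with a KKT point having $\|z^*\|=1$ and zero multipliers on which every span algorithm has
\[
e(x(t_1))\geq\frac{1-\nu}5\cdot\frac{\bar Tt_1^\nu}{t_1}.
\]
On this problem, our algorithm with $\delta\equiv0$ and $u(1)=0$ has $e(x(t_1))\leq6\,\bar Tt_1^\nu/t_1$.
\end{theorem}
\begin{proof}
Let $k$ be the number of iterations of $\tau$ that take $t_1$ to $0$. The function $\phi(t)=t^{1-\nu}/((1-\nu)\bar T)$ is concave, so each iteration before the last lowers it by at least $\bar Tt^\nu\dot\phi(t)=1$. Hence $n:=k+1\leq\phi(t_1)+2\leq3\phi(t_1)$.

In $\R^n$, give agent 1 the constraints $z_1=n^{-1/2}$ and $z_l=z_{l+1}$ for even $l<n$. Give agent 2 the constraints $z_l=z_{l+1}$ for odd $l<n$. The solution is $z^*=n^{-1/2}\mathbf{1}_n$. The span $V_l$ of the first $l$ coordinate vectors is invariant for agent 1 if $l$ is odd, and for agent 2 if $l$ is even. So an agent that has received only vectors of $V_{l-1}$ stays in $V_l$. By induction along the iterates of $\tau$, both $x_i(t_1)$ lie in $V_k$, and their last coordinates vanish.

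Following the chain of constraints, we can therefore write $n^{-1/2}$ as a telescoping sum of the $n$ constraint residuals and of $n-1$ distinct entries of $x_1-x_2$, with signs. Hence $1/n\leq2n\,e^2$, and $e\geq1/(3\sqrt2\,\phi(t_1))$. This proves the lower bound.

For our algorithm, $C_0=1/(2n)\leq1/4$, $M=2+\ell_{12}$ and $\ell_{12}\leq1+\bar Tt_1^\nu$. Theorem \ref{th:main} with $F=0$ gives $e\leq2\sqrt{\ell_{12}(M+C_0)}/t_1\leq6\bar Tt_1^\nu/t_1$.
\end{proof}

By Theorem \ref{th:nocq}, each solvable problem is solved with some gain, and one gain serves all subanalytic problems. We now show that no gain, and no other regular algorithm, serves all $C^\infty$ problems. Smooth convex counterexamples for several particular methods are given in \cite{bolte}.

For a convex $C^\infty$ function $G:\R^2\to[0,\infty)$, consider two agents with $n=3$ and
\begin{equation}\label{eq:family}
f_1=z_2,\quad f_2=0,\quad g_1=G(z_1,z_2)-z_3,\quad h_2=z_3.
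\end{equation}
The feasible set is $G^{-1}(0)\times\{0\}$. Let $\mathcal{P}$ be the set of $G$ for which \eqref{eq:family} has a solution. Let $\mathsf{d}$ be a complete translation-invariant metric on $C^\infty(\R^2)$ for the locally uniform convergence of all derivatives.

An algorithm, with fixed delays and initial state, is \textit{regular} if, for each $t$, the estimate $x_1(t)$ is a continuous function of $G\in\mathcal{P}$. It may be centralized. By continuous dependence of solutions, this includes all forward complete differential or retarded equations that are locally Lipschitz in the state, the data and finitely many derivatives of the data.

\begin{theorem}\label{th:impossible}
For every regular algorithm, there exist
\begin{enumerate}
\item $G\in\mathcal{P}$ with a compact feasible set for which $x_1(t)$ does not converge to a solution, and
\item $G\in\mathcal{P}$ for which $\dist(x_1(t),\mathcal{S})$ does not tend to zero.
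\end{enumerate}
\end{theorem}
\begin{proof}
For claims 1) and 2), respectively, use the decreasing sequences of polyhedra
\begin{align*}
\Omega_k&=\{|z_1|\leq1,~-4^{-k}(2+(-1)^kz_1)\leq z_2\leq1\},\\
\Omega_k&=\{z_1\geq0,~z_2\geq-1,~z_2\geq-z_1/k\}.
\end{align*}
Their intersections are $[-1,1]\times[0,1]$ and $[0,\infty)^2$. Let $\mathcal{S}_k$ be the set of minimizers of $z_2$ on $\Omega_k\times\{0\}$. On $\mathcal{S}_k$ we have $z_1=(-1)^k$ in the first case and $z_2=-1$ in the second.

Fix a convex $C^\infty$ function $\chi$ on $\R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Summing $\chi$ over the affine inequalities that define $\Omega_k$ gives a convex $C^\infty$ function $G_k\geq0$ with zero set $\Omega_k$.

Suppose that the claim is false. We choose $c_k>0$ inductively, starting from $c_1=1$. The function $G^{(k)}=\sum_{l\leq k}c_lG_l$ has zero set $\Omega_k$, so the algorithm approaches $\mathcal{S}_k$ on this instance. Choose $t_k\geq k$ with
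\begin{equation}\label{eq:near}
\dist(x_1(t_k),\mathcal{S}_k)<1/4.
\end{equation}
By regularity, there is $\eta_k\in(0,1]$ such that \eqref{eq:near} holds for all $G\in\mathcal{P}$ with $\mathsf{d}(G,G^{(k)})<\eta_k$. Take $c_{k+1}$ so small that $\mathsf{d}(c_{k+1}G_{k+1},0)\leq2^{-k-1}\min_{l\leq k}\eta_l$.

The series $G=\sum_kc_kG_k$ converges in $C^\infty$. Its sum is convex and nonnegative with zero set $\bigcap_k\Omega_k$, so $G\in\mathcal{P}$. Since $\mathsf{d}(G,G^{(k)})<\eta_k$, the trajectory for $G$ satisfies \eqref{eq:near} for every $k$. In the first case, its first coordinate has no limit. In the second case, all solutions have $z_2=0$, so $\dist(x_1(t_k),\mathcal{S})\geq3/4$. Either way we have a contradiction.
\end{proof}

\section{Application to Matching and Degenerate Problems}
The target matching problem of \cite[Section V]{li} is a linear program over the doubly stochastic matrices, so it has a KKT point. The set $\mathcal{X}$ is the polyhedron defined by the local constraints, the consensus constraints and $F(x)\leq F^*$. Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. With $\delta\equiv0$, Theorem \ref{th:rate} therefore gives
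\[
\dist(x_i(t),\mathcal{S})\leq c\,\frac{1+T(t)}t,\qquad t\geq1,
\]
where $c$ does not depend on the delays. If the optimal matching is unique, every robot obtains it exactly by rounding its own estimate at any time $t>2c(1+T(t))$. This remains true when messages are sampled or lost.

For a degenerate example, let $\Lambda=\{z\in\R^3:\sqrt{z_1^2+z_2^2}\leq z_3\}$, and take two agents with
\[
f_1=(z_2-1)^2,\quad g_1=\dist(z,\Lambda)^2,\quad f_2=0,\quad h_2=z_3-z_1.
\]
The data are convex, differentiable and semialgebraic. Both the feasible set and $\mathcal{S}$ equal the ray $\{(\xi,0,\xi):\xi\geq0\}$, and $F^*=1$. At $z=(\xi,1,\xi)$ we have $f_1=h_2=0$, and $g_1\to0$ as $\xi\to\infty$. The dual optimal value is thus $0$, so there is a duality gap and no KKT point. Nevertheless, with $\delta(t)=1/(2+\ln t)$, Theorem \ref{th:nocq} shows that both agents converge to the solution $z^\circ=0$ under all delays of order $t^\nu$, $\nu<1$.

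\section{Conclusion}
A vanishing leakage and a filtered scattering transformation solve distributed convex programs under time-varying, sublinearly growing delays. They attain the optimal order $(1+T(t))/t$ when multipliers exist, and they converge without any constraint qualification for subanalytic data and delays of order $t^\nu$, $\nu<1$. These two guarantees use different gains $\delta$, and we have not shown that one choice gives both. Directed graphs and delays of linear growth are not covered.

\end{document}
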